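# FLEMING–VIOT LIMITS AND OPTIMAL RESAMPLING THRESHOLDS FOR SIMULATING HEAVY-TAILED RANDOM WALKS WITH FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential importance sampling with multinomial resampling, applied by truncation and tilting to a random walk whose i.i.d. increments have mean 0, variance 1 and possibly heavy tails. The main target is the probability $p_1$ that the walk is above $b$ at time $n$, where $\sqrt n\ll b\ll n$, with no increment exceeding a level of order $n/b$. The tilt is centered at $b$. When the number of sample paths is proportional to the number of resampling steps, the estimate divided by $p_1$ converges in distribution to a log-normal factor times the density at one point of an independent Fleming–Viot process. This limit has an atom at 0. We also find the exact asymptotic variance. If increments are drawn from their own distribution and the number $m$ of paths is of larger order than $\log(1/p_1)$, the best fixed threshold is to resample when the effective sample size falls to about $0.5085\,m$, whatever the increment distribution. For Weibull increments, the best threshold for our estimates of the dominant part of the tail probability is discontinuous at the level where a single large jump takes over.

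*Keywords:* Adaptive resampling; effective sample size; Fleming–Viot process; heavy-tailed distributions; sequential Monte Carlo

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60G50, 60J68

## 1. Introduction

Sequential importance sampling with resampling (SISR) is a standard way of computing small probabilities for random walks and Markov chains; see Del Moral and Garnier [9] and Chan and Lai [4]. It grows $m$ weighted sample paths together, and from time to time replaces them by $m$ draws from their weighted empirical distribution. Chan, Deng and Lai [3] carried the method over to a heavy-tailed random walk $S_n$ by truncating the increments and using an exponential tilt in the resampling weights. They call an estimate $\hat\alpha$ of $\alpha$ *$C_n$-efficient* if, for every $\epsilon>0$, $O(C_n)$ paths suffice for
$$\mathrm{Var}(\hat\alpha)\le\epsilon\alpha^2. \tag{1.1}$$
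They prove *linear efficiency*, the case $C_n=n$, for schemes that resample at every stage.

In [3, Section 5.2] they also suggest resampling only when the coefficient of variation (CV) of the weights passes a threshold, following [13, 16], and they report that thresholds between 1 and 2 often work well. The threshold $\sqrt{A-1}$ amounts to resampling when the effective sample size $m/(1+\mathrm{CV}^2)$ falls to $m/A$. Their theorems do not cover this variant. It is particularly natural for heavy tails, because the tilt then tends to 0, the CV grows in small steps, and the threshold becomes a continuous tuning parameter. In this paper we ask how the resulting estimate is distributed when $m$ and $n$ grow together, and which threshold minimizes its variance.

Let the increments have mean 0 and variance 1, let $M_n$ be the largest of the first $n$, and consider
$$p_1=P\{S_n\ge b,\ M_n\le n/b\},\qquad b/\sqrt n\to\infty,\quad b/n\to0 .$$
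Draw the increments from their own distribution, choose the tilt so that the tilted walk has mean $b$ at time $n$, and resample multinomially with a fixed $A>1$. We show that the critical number of paths is $\log(1/p_1)$, which is $o(n)$. If $m/\log(1/p_1)$ has a finite positive limit, then
$$\hat p_1/p_1\Rightarrow\sqrt{2\pi}\,\Lambda\,u(0), \tag{1.2}$$
where $\Lambda$ is log-normal and $u$ is the random density of an independent Fleming–Viot process at time 1. The limit vanishes with positive probability. It therefore differs from the log-normal limit that Bérard, Del Moral and Doucet [1] obtained for models that forget their past. If $m/\log(1/p_1)\to\infty$, then
$$\frac{\mathrm{Var}(\hat p_1)}{p_1^2}\sim\frac{\pi A-2}{\log A}\cdot\frac{\log(1/p_1)}{m}. \tag{1.3}$$
The first factor does not involve the increment distribution, and it is smallest at $\mathrm{CV}=0.983\ldots$. The customary rule of resampling when the effective sample size has halved is within 0.03% of this minimum.

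Section 2 describes the procedure and analyzes one resampling cycle. Section 3 gives the limiting distribution and variance, both for the threshold rule and for resampling at every stage. Section 4 derives the efficiency results and the optimal threshold. Section 5 treats regularly varying and Weibull increments, including an estimate of the contribution of a single large jump, and discusses related work.

## 2. SISR with occasional resampling

### 2.1. Truncation, tilting and two resampling rules

Let $X,X_1,X_2,\dots$ be i.i.d. with distribution $F$, $EX=0$ and $EX^2=1$. Limits are taken as $n\to\infty$, and bounds are asserted for all large $n$. The letter $C$ denotes constants not depending on $n$, $\|\cdot\|_a$ is the $L^a$ norm, and $\nu(f)=\int f\,d\nu$. Throughout, the tilt $\theta>0$ and the truncation level $c$ satisfy
$$\theta\to0,\qquad T:=n\theta^2\to\infty,\qquad 0<\liminf\theta c\le\limsup\theta c<\infty. \tag{2.1}$$
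Let $\zeta=E(e^{\theta X};X\le c)$, let $G(dx)=\zeta^{-1}e^{\theta x}\mathbf I_{\{x\le c\}}F(dx)$, and let $\mu$ be the mean of $G$. For $x\le c$ we have $|e^{\theta x}-1|\le C\theta|x|$ and $|e^{\theta x}-1-\theta x|\le C\theta^2x^2$. Since $E(X^2;X>c)\to0$, dominated convergence gives
$$\zeta=1+(\tfrac12+o(1))\theta^2,\qquad\mu\sim\theta,\qquad\mathrm{Var}_G(X)\to1. \tag{2.2}$$
Also $X^2$ is uniformly integrable under $G$, because $dG/dF\le C$.

Put $Y_k=(S_k-k\mu)/\sqrt n$. We estimate $\alpha=E_Gh_n(Y_n)$, where $h_n$ satisfies one of the following conditions.

**(H)** $h_n(x)=g(\sqrt T(x-z_n))$, where $g(y)=e^{-y}\mathbf I_{\{y\ge0\}}$ and $z_n\to z\in\mathbf R$.

**(H′)** $h_n\ge0$ converges locally uniformly to a continuous $h\not\equiv0$, and $E_Gh_n^q(Y_n)=O(1)$ for some $q>2$.

Under (H), with $b=n\mu+z_n\sqrt n$, a change of measure gives
$$p_1:=P\{S_n\ge b,\ M_n\le c\}=\zeta^ne^{-\theta b}\alpha. \tag{2.3}$$
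Given any $b$ with $\sqrt n\ll b\ll n$, we may take $c=n/b$. By (2.2) and continuity, there is then a tilt $\theta\sim b/n$ with $z_n=0$. Condition (H′) will be used for paths with one large jump.

Let $Q$ be an importance distribution with $dF/dQ\le C$. Then $w=dG/dQ$ is bounded and $E_Qw=1$. Start $m$ paths at 0, each with weight $1/m$, and repeat the following steps for $k=1,2,\dots$.

1. **Importance sampling.** Extend each path by an independent increment from $Q$, and multiply its weight by the value of $w$ at that increment. Let $\eta_k$ be the measure that places the weight of each path at its value of $Y_k$, and let $\Omega_k=\eta_k(1)$.
2. **Resampling.** If the rule calls for it, replace the paths by $m$ independent draws from them, with probabilities proportional to the weights. Give each new path weight $\Omega_k/m$. If $\Omega_k=0$, keep the old paths.

The estimates are $\hat\alpha=\eta_n(h_n)$ and, under (H), $\hat p_1=\zeta^ne^{-\theta b}\hat\alpha$. The constant $\zeta$ cancels from $\hat p_1$ and from the resampling probabilities.

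Let $W^{(j)}$ be the product of the values of $w$ received by the $j$th path since the last resampling. We consider two rules.

**(R)** Resample at every stage. Assume $E_Qw^2\to A\in[1,\infty)$, and put $\ell=1$.

**(R′)** Take $Q=F$, fix $A>1$, and resample when $m\sum_j(W^{(j)})^2\ge A(\sum_jW^{(j)})^2$. Put $\ell=\theta^{-2}\log A$.

Rule (R) allows $Q=F$, for which $A=1$. It also allows the mixture density in [3, (3.4)], for which $A>1$. Rule (R′) is the CV rule with threshold $\sqrt{A-1}$.

Let $v=\mathrm{Var}_Q(w)$. If $Q=F$, then (2.2) for $\theta$ and $2\theta$ gives $v\sim\theta^2$. The number of resampling steps will turn out to be about $N:=n/\ell$. Under either rule,
$$N\to\infty,\qquad T=O(N),\qquad\ell v=O(1). \tag{2.4}$$

### 2.2. A martingale representation over resampling cycles

Continue the procedure beyond stage $n$. Let $\tau_1<\tau_2<\cdots$ be the resampling times, $\tau_0=0$ and $\sigma_r=\min(\tau_r,n)$. Let $\mathcal F_r$ be the history up to stage $\tau_r$, excluding the resampling at that stage.

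Both rules look only at increments drawn since the last resampling, so the cycles are i.i.d. A generic cycle consists of $m$ independent $Q$-walks. We write $W_i^{(j)}$ for the product of the first $i$ values of $w$ along the $j$th walk, $\Delta_i^{(j)}$ for its value of $Y_i$, and $\tau$ for the cycle length. We omit the superscript when $j=1$. Given $\mathcal F_r$, with $\tau_r=k$ and $\eta_k=\Omega_k\nu$,
$$\eta_{k+i}(f)=\frac{\Omega_k}m\sum_{j=1}^mW_i^{(j)}f(\xi^{(j)}+\Delta_i^{(j)}),\qquad1\le i\le\tau, \tag{2.5}$$
where the $\xi^{(j)}$ are i.i.d. with distribution $\nu$ and are independent of the cycle.

The next lemma is the martingale representation of [3, 4], taken over whole cycles.

**Lemma 1.** *Let $f_n$ be bounded and let $f_k(x)=E_Gf_n(x+Y_{n-k})$. Then $\eta_{\sigma_r}(f_{\sigma_r})$ is an $\mathcal F_r$-martingale. On $\{\tau_r=k<n\}$, the conditional variance of its next increment is $V_r/m$, where, with $\tau'=\min(\tau,n-k)$,*
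$$V_r=\Omega_k\eta_k(H_k)-\eta_k(f_k)^2,\qquad H_k(x)=E[W_{\tau'}^2f_{k+\tau'}^2(x+\Delta_{\tau'})]. \tag{2.6}$$

*Proof.* Given $\mathcal F_r$, the sequences $W_i^{(j)}f_{k+i}(\xi^{(j)}+\Delta_i^{(j)})$, $0\le i\le n-k$, are independent martingales with mean $\nu(f_k)$. The product of two distinct ones is therefore a martingale with mean $\nu(f_k)^2$. Apply optional stopping at $\tau'$ to (2.5) and to its square. ∎

By monotone convergence, $E\eta_n(f)=E_Gf(Y_n)$ for every $f\ge0$. In particular, $\hat\alpha$ is unbiased.

Let $\mathcal D$ consist of the functions that differ by a constant from a smooth function with compact support.

**Lemma 2.** *Assume (R) or (R′), and let $m\to\infty$.*

(i) *$\tau/\ell\to1$ in probability and $EW_\tau^2\to A$. All moments of $\tau/\ell$ and of $\max_{k\le\tau}W_k$ are $O(1)$.*

(ii) *For every $\epsilon>0$, $E[W_\tau^2(1+\tau/\ell);|\Delta_\tau|>\epsilon]\to0$.*

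(iii) *For $f\in\mathcal D$, we can write*
$$m^{-1}\sum_jW_\tau^{(j)}f(\xi^{(j)}+\Delta_\tau^{(j)})-\nu(f)=I_1+I_2,$$
*where $I_2=0$ if $f$ is constant and, uniformly in $\nu$ and for each $a\ge2$,*
$$EI_1=0,\qquad mEI_1^2=A\nu(f^2)-\nu(f)^2+o(1),\qquad\|I_1\|_a=O(m^{-1/2}),$$
$$N\,EI_2=\tfrac12\nu(f'')+o(1),\qquad\|I_2\|_a=O(N^{-1}).$$

*Proof.* Put $\ell'=\lceil2\ell\rceil$. As $w$ is bounded with mean 1, $E_Qw^a\le1+Cv$ for $a\ge2$. By (2.4) and Doob's inequality,
$$E\max_{k\le i\ell'}W_k^a\le e^{Ci},\qquad i\ge1. \tag{2.7}$$

We first show that
$$P\{\tau>i\ell'\}\le(C/m)^i,\qquad i\ge0. \tag{2.8}$$
This is trivial under (R). Under (R′), on $\{\tau>k\}$ the normalized weights $x_j=W_k^{(j)}/\sum_iW_k^{(i)}$ satisfy $m\sum x_j^2<A$. Let $D_j$ be the product of the next $\ell'$ values of $w$ along the $j$th walk. Since $mx_j^2\ge2x_j-1/m$, we have $\tau\le k+\ell'$ whenever
$$2\sum_jx_jD_j^2-m^{-1}\sum_jD_j^2\ \ge\ A\Big(\sum_jx_jD_j\Big)^2 .$$
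Given the first $k$ steps, the left side has mean $(1+v)^{\ell'}\to A^2>A$, and $\sum x_jD_j$ has mean 1. Both have variance $O(1/m)$ by (2.7). Chebyshev's inequality and induction give (2.8).

By (2.8) and the Cauchy–Schwarz inequality, if $U_k\ge0$ and $E\max_{k\le i\ell'}U_k^2\le e^{Ci}$ for all $i\ge1$, then
$$E\max_{k\le\tau}U_k\le\sum_{i\ge1}e^{Ci/2}(C/m)^{(i-1)/2}=O(1). \tag{2.9}$$
This proves the moment bounds in (i). The other claims of (i) are immediate under (R). Under (R′), the averages $m^{-1}\sum_jW_k^{(j)}$ and $m^{-1}\sum_j(W_k^{(j)})^2/(1+v)^k$ are martingales with mean 1 and variance $O(1/m)$ for $k\le\ell'$. They therefore tend to 1 in probability, uniformly in these $k$. Hence $\tau/\ell\to1$ and $m^{-1}\sum_j(W_\tau^{(j)})^2\to A$ in probability. Exchangeability and the moment bounds give $EW_\tau^2\to A$.

Let $\tilde P$ be the measure under which the first walk has increments from $G$ and the others from $Q$. Optional stopping gives $EW_\tau=1$, so $\tilde P$ has density $W_\tau$ on the history up to $\tau$. By (i), $\tilde E|\tau/\ell-1|\to0$. By Doob's inequality and Wald's identity,
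$$\tilde E\max_{k\le\tau}\Delta_k^2\le4\,\mathrm{Var}_G(X)\,\tilde E\tau/n\to0. \tag{2.10}$$
Thus $E(W_\tau;|\Delta_\tau|>\epsilon)\to0$, and (ii) follows from (i) and the Cauchy–Schwarz inequality.

For (iii), let $\mathcal Lf(x)=E_Gf(x+Y_1)-f(x)$. By Taylor's formula and uniform integrability, $n\mathcal Lf\to f''/2$ uniformly. Write
$$W_kf(\xi+\Delta_k)=U_k+\sum_{i<k}W_i\mathcal Lf(\xi+\Delta_i),$$
so that $U_k$ is a martingale with mean $\nu(f)$. Do the same for every $j$. Let $I_1$ be the average of $U_\tau^{(j)}-\nu(f)$, and let $I_2$ be the average of the remaining sums at $k=\tau$.

Each of these sums is at most $C(\tau/n)\max_{k\le\tau}W_k^{(j)}$ in absolute value, which bounds $\|I_2\|_a$. Also $EI_2=\tilde E\sum_{i<\tau}\mathcal Lf(\xi+\Delta_i)$, so (2.10) gives the stated mean.

By (i), optional stopping at $\tau$ applies to the $U^{(j)}$ and to their pairwise products. Hence $EI_1=0$ and $mEI_1^2=EU_\tau^2-\nu(f)^2$. By (i) and (ii), $EU_\tau^2=A\nu(f^2)+o(1)$. Finally, (2.7) and the inequalities of Doob and Marcinkiewicz–Zygmund show that (2.9) applies to $|m^{-1/2}\sum_j(U_k^{(j)}-\nu(f))|^a$. This bounds $\|I_1\|_a$. ∎

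Since the cycle lengths are i.i.d., Lemma 2(i) gives
$$\tau_{\lfloor Nt\rfloor}/n\to t\quad\text{in probability, uniformly for bounded }t. \tag{2.11}$$
Moreover, $P\{\tau\ge\ell/2\}\ge1/2$. The number of $\tau_r$ in any interval of length $\ell$ is therefore dominated by a fixed negative binomial variable, and all its moments are bounded.

## 3. Limiting distribution and variance of SISR estimates

Let $B_t$ be standard Brownian motion, $\varphi_t$ its density, and $\varphi=\varphi_1$. The *Fleming–Viot process* with resampling rate $\lambda A\ge0$ is the continuous probability-measure-valued process $\nu_t$ such that, for each $f\in\mathcal D$, the process $\nu_t(f)-f(0)-\frac12\int_0^t\nu_s(f'')\,ds$ is a martingale starting at 0 with quadratic variation
$$\lambda A\int_0^t[\nu_s(f^2)-\nu_s(f)^2]\,ds. \tag{3.1}$$
If $\lambda=0$, then $\nu_t$ is the distribution of $B_t$. We use the following known facts.

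- This martingale problem, posed on the one-point compactification of $\mathbf R$, has a unique solution in law [12]. Its mean measure at time $t$ is the distribution of $B_t$.
- Almost surely, $\nu_t$ has a density that is jointly continuous in $t>0$ and $x$ (Konno and Shiga [14]). We write $u$ for the density of $\nu_1$.
- If $\lambda>0$, then $\nu_1$ has compact support almost surely (Dawson and Hochberg [7]). A conditionally i.i.d. sequence from $\nu_1$ can be generated by running Brownian motion from 0 along Kingman's coalescent, traced back from time 1 to time 0, in which each pair merges at rate $\lambda A$ [7, 10].

For $0\le t<1$, define
$$\rho(t,x)=\begin{cases}\varphi_{1-t}(z-x)/\varphi(z)&\text{under (H)},\\ Eh(x+B_{1-t})/Eh(B_1)&\text{under (H′)},\end{cases}\qquad K(t)=E\rho^2(t,B_t).$$
Under (H), a Gaussian integral gives
$$K(t)=(1-t^2)^{-1/2}\exp\{z^2t/(1+t)\}. \tag{3.2}$$

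**Theorem 1.** *Assume (2.1), (H) or (H′), and (R) or (R′).*

(i) *Suppose $N/m\to\lambda\in[0,\infty)$. Let $\Lambda$ be independent of $\nu_1$, with $\log\Lambda$ normal of variance $\lambda(A-1)$ and $E\Lambda=1$. Then*
$$\frac{\hat\alpha}\alpha\Rightarrow\Lambda\,\frac{u(z)}{\varphi(z)}\ \text{ under (H)},\qquad\frac{\hat\alpha}\alpha\Rightarrow\Lambda\,\frac{\nu_1(h)}{Eh(B_1)}\ \text{ under (H′)}.$$
*If $\lambda>0$, the first limit has an atom at 0.*

(ii) *If $m\to\infty$, $N/m\to\infty$ and $A>1$, then $\hat\alpha/\alpha\to0$ in probability.*

**Theorem 2.** *Under the assumptions of Theorem 1(i),*
$$\frac mN\cdot\frac{\mathrm{Var}(\hat\alpha)}{\alpha^2}\to\int_0^1\big[Ae^{\lambda(At-1)}K(t)-e^{-\lambda t}\big]\,dt. \tag{3.3}$$

Under (H), the estimate depends on the paths that end in a window of vanishing width $T^{-1/2}$. Weak convergence of $\eta_n$ is therefore not enough. We stop the martingale shortly before time $n$, where the function being integrated is still smooth, and bound the variance of the remaining cycles.

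### 3.1. Local estimates and convergence of the weighted paths

Let (H₀) be the special case of (H′) in which $h_n=h$ is smooth with compact support. Put $\rho_k(x)=E_Gh_n(x+Y_{n-k})/\alpha$ and $d_k=1-k/n+1/N$.

**Lemma 3.** *Under (H) or (H₀), $\sup_x\rho_k(x)\le Cd_k^{-1/2}$ for $0\le k\le n$. For each $t<1$, $\rho_k(x)-\rho(k/n,x)\to0$ uniformly in $x$ and $k\le tn$. Under (H), $\alpha\sim\varphi(z)/\sqrt T$.*

*Proof.* Under (H₀) this follows from Lindeberg's theorem and the uniform continuity of $h$.

Assume (H), and let $\chi$ be the characteristic function of $X-\mu$ under $G$. Uniform integrability gives $\chi(s)=1-s^2/2+o(s^2)$ as $s\to0$ and $n\to\infty$. Hence $|\chi(\theta s)|\le e^{-\theta^2s^2/4}$ for $s$ in any fixed bounded set.

Let $f$ be continuous and integrable, with compactly supported Fourier transform $\hat f$. Then
$$E_Gf(\sqrt T(Y_j-y))=\frac1{2\pi}\int\hat f(s)e^{-is\sqrt Ty}\chi^j(\theta s)\,ds .$$
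This is at most $C(1+j\theta^2)^{-1/2}$ in absolute value. Replacing $s$ by $s/\sqrt T$ and using dominated convergence, we see that it equals $T^{-1/2}[\varphi_{j/n}(y)\int f+o(1)]$, uniformly in $y$ and in $(1-t)n\le j\le n$.

For each $\epsilon>0$, the indicator of any bounded interval lies between two such functions whose integrals differ by $\epsilon$ and whose Fourier supports depend only on $\epsilon$. These are Selberg's functions [20]. Averaging them in $g=\int_0^\infty e^{-a}\mathbf I_{[0,a]}\,da$ gives a pair with the same properties for $g$. Both estimates therefore hold for $f=g$. Take $j=n-k$ and $y=z_n-x$, and use $\int g=1$ and $T=O(N)$. ∎

Since $d_k\le(1+i/\ell)d_{k+i}$, Lemma 3 gives
$$\sup_x\rho_{k+i}(x)\le Cd_k^{-1/2}(1+i/\ell)^{1/2},\qquad k+i\le n. \tag{3.4}$$

**Lemma 4.** *Suppose $N/m\to\lambda<\infty$. All moments of $\Omega^*=\max\{\Omega_{\tau_r}:\tau_r\le n\}$ are $O(1)$. The processes $t\mapsto\eta_{\tau_{\lfloor Nt\rfloor}}$, regarded as measures on the compactification of $\mathbf R$, are tight. Every limit is continuous and has the form $\Lambda_t\nu_t$, where $\nu$ is the Fleming–Viot process, $\log\Lambda_t$ is normal with variance $\lambda(A-1)t$, $E\Lambda_t=1$, and $\Lambda_t$ is independent of $\nu_t$.*

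*Proof.* The mass $\Omega_{\tau_r}$ is a product of $r$ independent copies of $\bar W=m^{-1}\sum_jW_\tau^{(j)}$. Lemma 2(iii) with $f=1$ gives $E\bar W=1$ and $E\bar W^a\le1+C/m\le1+C'/N$ for $a\ge2$. By Doob's inequality, $\max_{r\le Nt}\Omega_{\tau_r}$ has bounded moments. For a constant $D>0$,
$$E[\bar W^a(1-e^{-D\tau/n})]\ge2^{-a}(1-e^{-D/(2N)})P\{\bar W\ge\tfrac12,\ \tau\ge\ell/2\}\ge2^{-a-2}D/N .$$
So $\Omega_{\tau_r}^ae^{-D\tau_r/n}$ is a supermartingale if $D$ is large, and then $P\{\Omega^*>x\}\le e^Dx^{-a}$. As $a$ is arbitrary, the first assertion follows.

Let $f\in\mathcal D$, and write $\eta,\Omega$ for $\eta_{\tau_r},\Omega_{\tau_r}$. By (2.5) and Lemma 2(iii), the conditional mean, variance and fourth moment of $\eta_{\tau_{r+1}}(f)-\eta(f)$, multiplied by $N$, are respectively
$$\tfrac12\eta(f'')+o(1)\Omega,\qquad\lambda[A\Omega\eta(f^2)-\eta(f)^2]+o(1)\Omega^2,\qquad o(1)\Omega^4 .$$
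Together with the moment bounds for the mass, these give tightness by the Aldous–Rebolledo criterion, applied to the dense class $\mathcal D$; see [11, Chapter 1]. The fourth moments make every limit $\eta_t^*$ continuous. The moment bounds also let us pass to the limit in the martingale relations. With $\Lambda_t=\eta_t^*(1)$, the process $L_t(f)=\eta_t^*(f)-f(0)-\frac12\int_0^t\eta_s^*(f'')\,ds$ is thus a martingale, and by polarization
$$d\langle L(f_1),L(f_2)\rangle_t=\lambda[A\Lambda_t\eta_t^*(f_1f_2)-\eta_t^*(f_1)\eta_t^*(f_2)]\,dt. \tag{3.5}$$

In particular $d\langle\Lambda\rangle_t=\lambda(A-1)\Lambda_t^2\,dt$. So $\Lambda_t$ is a geometric Brownian motion with mean 1, and it never vanishes. Put $\nu_t=\eta_t^*/\Lambda_t$. In Itô's formula for this ratio, the two second-order terms are $\pm\lambda(A-1)\nu_t(f)\,dt$, and they cancel. Hence
$$d\nu_t(f)=\tfrac12\nu_t(f'')\,dt+\Lambda_t^{-1}[dL_t(f)-\nu_t(f)\,d\Lambda_t].$$
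By (3.5), the martingale part has quadratic variation (3.1) and zero covariation with $\Lambda$. Thus $\nu$ is the Fleming–Viot process.

By Girsanov's theorem and the zero covariation, $\nu$ solves the same martingale problem on $[0,t]$ under the measure with density $\Lambda_t^a/E\Lambda_t^a$, for every real $a$. Uniqueness gives $E(\Lambda_t^aU)=E\Lambda_t^a\,EU$ for every bounded function $U$ of $\nu_t$. Independence follows from the uniqueness of Laplace transforms. ∎

**Lemma 5.** *Suppose $N/m\to\lambda<\infty$.*

(i) *Assume (H) or (H₀), and define $V_r$ by (2.6) with $f_k=\rho_k$. There is a $C$ such that, for $0\le t<1$,*
$$\limsup N^{-1}E\sum_{r:\,tn\le\tau_r<n}V_r\le C(1-t)^{1/4}.$$

(ii) *For each $q>2$ there is a $C$ such that $\mathrm{Var}(\eta_n(f))\le C(N/m)[E_G|f(Y_n)|^q]^{2/q}$ whenever the right side is finite.*

*Proof.* (i) By (3.4),
$$W_{\tau'}^2\rho_{k+\tau'}^2\le Cd_k^{-3/4}(1+\tau/\ell)^{3/4}W_{\tau'}^{3/2}\,(W_{\tau'}\rho_{k+\tau'})^{1/2}.$$
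Since $E[W_{\tau'}\rho_{k+\tau'}(x+\Delta_{\tau'})]=\rho_k(x)$, the Cauchy–Schwarz inequality and Lemma 2(i) give $H_k\le Cd_k^{-3/4}\rho_k^{1/2}$. Let $Z^*$ be the maximum of the nonnegative martingale $Z_r=\eta_{\sigma_r}(\rho_{\sigma_r})$. By Jensen's inequality, the sum in (i) is at most
$$C(\Omega^*)^{3/2}(Z^*)^{1/2}\,\Sigma,\qquad\Sigma=\sum_{r:\,tn\le\tau_r<n}d_{\tau_r}^{-3/4}.$$
For $n-i\ell\le k<n-(i-1)\ell$ we have $d_k\ge i/N$. By the remark after (2.11) and Minkowski's inequality,
$$\|\Sigma\|_6\le C\sum_{1\le i\le(1-t)N+1}(N/i)^{3/4}\le CN(1-t+1/N)^{1/4}.$$
Also $P\{Z^*>x\}\le1/x$, so $\|(Z^*)^{1/2}\|_{3/2}\le C$. Hölder's inequality with exponents $6,\frac32,6$ and Lemma 4 prove (i).

(ii) By truncation and Fatou's lemma, we may assume that $f=f_n$ is bounded. Let $\bar f_k(x)=E_G|f(x+Y_{n-k})|^q$, so that $|f_k|^q\le\bar f_k$. Hölder's inequality, applied to $W^2f^2=W^{2-2/q}(W|f|^q)^{2/q}$, gives $H_k\le C\bar f_k^{\,2/q}$. Hence
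$$V_r\le C(\Omega^*)^{2-2/q}U,\qquad U=\max_r\eta_{\sigma_r}(\bar f_{\sigma_r})^{2/q}.$$
For $1<a<q/2$, the maximal inequality for nonnegative martingales gives $\|U\|_a\le C[E_G|f(Y_n)|^q]^{2/q}$. Every $L^a$ norm of the number of cycles is $O(N)$. Sum over $r$ and apply Hölder's inequality. ∎

### 3.2. Proofs of Theorems 1 and 2

First assume (H) or (H₀), with $N/m\to\lambda<\infty$. We may work along a subsequence on which the processes of Lemma 4 converge. Let $Z_r$ be as above, so that $Z_0=1$ and $Z_n=\hat\alpha/\alpha$. For $t<1$, put $r(t)=\min\{r:\tau_r\ge tn\}$. By (2.11) and Lemmas 3 and 4,
$$Z_{r(t)}\Rightarrow Z(t):=\Lambda_t\,\nu_t(\rho(t,\cdot)).$$
By Lemmas 1 and 5(i),
$$\limsup\,(m/N)\,E(Z_n-Z_{r(t)})^2\le C(1-t)^{1/4}. \tag{3.6}$$
As $t\uparrow1$, $Z(t)$ converges almost surely to $\Lambda_1u(z)/\varphi(z)$ under (H), by joint continuity of the density. Under (H₀) it converges to $\Lambda_1\nu_1(h)/Eh(B_1)$. Together with (3.6), this proves the convergence in Theorem 1(i).

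If $\lambda>0$, the coalescent has a single line on $[0,\frac12]$ with positive probability. On that event, $\nu_1$ is a compactly supported measure translated by an independent $N(0,\frac12)$ variable. Its support then misses $z$ with positive probability, so $P\{u(z)=0\}>0$.

We turn to the variance. By Lemma 1,
$$(m/N)\,\mathrm{Var}(Z_{r(t)})=E\Big[N^{-1}\sum_{r<r(t)}V_r\Big]. \tag{3.7}$$
We claim that $H_k(x)-A\rho^2(k/n,x)\to0$ uniformly in $x$ and $k\le tn$. On $\{\tau\le\epsilon n,\ |\Delta_\tau|\le\epsilon\}$ with $\epsilon$ small, $\rho_{k+\tau}(x+\Delta_\tau)$ is uniformly close to $\rho(k/n,x)$, by Lemma 3 and uniform continuity. The complementary event contributes $o(1)$ to $H_k(x)$, by (3.4) and Lemma 2(i), (ii). Since $EW_\tau^2\to A$, the claim follows.

The variable in brackets in (3.7) is at most a constant, depending on $t$, times $(\Omega^*)^2r(t)/N$. It is therefore uniformly integrable. By the independence in Lemma 4,
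$$E[\Lambda_s^2\,\nu_s(\rho^2(s,\cdot))]=e^{\lambda(A-1)s}K(s).$$
Hence (3.7) converges to
$$\int_0^t[Ae^{\lambda(A-1)s}K(s)-y(s)]\,ds,\qquad\text{where }y(s)=EZ^2(s). \tag{3.8}$$

The function $\rho$ solves the backward heat equation. By the usual extension of (3.5) to time-dependent test functions, $Z(t)$ is a martingale and $y(t)-1$ equals $\lambda$ times (3.8). Solving this linear equation gives
$$y(t)=e^{-\lambda t}\Big[1+\lambda A\int_0^te^{\lambda As}K(s)\,ds\Big].$$
If $\lambda>0$, then (3.8) equals $[y(t)-1]/\lambda$, which tends to the right side of (3.3) as $t\uparrow1$. If $\lambda=0$, then $y\equiv1$ and (3.8) again has this limit. Since $\mathrm{Var}(Z_n)=\mathrm{Var}(Z_{r(t)})+E(Z_n-Z_{r(t)})^2$, (3.6) yields Theorem 2.

For Theorem 1(ii), use $\sqrt{1+x}\le1+x/2-x^2/8+|x|^3$ and Lemma 2(iii) with $f=1$ to obtain
$$E\bar W^{1/2}\le1-(A-1+o(1))/(8m).$$
With $r=\lfloor N/2\rfloor$, it follows that $\Omega_{\tau_r}\to0$ in probability. By (2.11) and Lemma 3, $Z_r\to0$ in probability. Since $P\{Z_n>\epsilon\mid\mathcal F_r\}\le Z_r/\epsilon$, so does $Z_n$.

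Finally, assume (H′) and fix $q'\in(2,q)$. Given $\epsilon>0$, choose a smooth $\tilde h\ge0$ with compact support such that $\|(h-\tilde h)(B_1)\|_{q'}<\epsilon$. By the central limit theorem and uniform integrability, $E_G|(h_n-\tilde h)(Y_n)|^{q'}<\epsilon^{q'}$ for large $n$. Therefore
$$E|\eta_n(h_n-\tilde h)|\le\epsilon,\qquad(m/N)\,\mathrm{Var}(\eta_n(h_n-\tilde h))\le C\epsilon^2,$$
the latter by Lemma 5(ii). As $\epsilon\to0$, the limit variable for $\tilde h$ converges in $L^1$ to that for $h$, and the function $K$ for $\tilde h$ converges uniformly to that for $h$. Both theorems thus extend from (H₀) to (H′). ∎

## 4. Efficiency and the choice of threshold

**Corollary 1.** *Assume (2.1) and (H) or (H′). Under (R′), $\hat\alpha$ is $T$-efficient, whereas $\mathrm{Var}(\hat\alpha)/\alpha^2\to\infty$ if $m\to\infty$ with $m=o(T)$. Under (R), the same statements hold with $n$ in place of $T$, the second provided that $A>1$. Under (H), $T\sim2\log(1/p_1)$.*

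*Proof.* The right side of (3.3) is bounded for $0\le\lambda\le1$. Arguing along subsequences, we get $\mathrm{Var}(\hat\alpha)\le C\alpha^2N/m$ for $m\ge N$, which gives the efficiency statements. If $m=o(N)$, then by Theorem 1(ii) the variables $\hat\alpha/\alpha$ have mean 1 and tend to 0 in probability. Their variances must therefore diverge. The last claim follows from (2.2), (2.3) and Lemma 3. ∎

Let $\bar K=\int_0^1K(t)\,dt$. Since $E\rho(t,B_t)=1$, we have $\bar K\ge1$. By (3.2), $\bar K\ge\pi/2$ under (H), with equality if $z=0$.

**Corollary 2.** *Assume (2.1), (R′), (H) or (H′), and $m/T\to\infty$. Then*
$$\frac{\mathrm{Var}(\hat\alpha)}{\alpha^2}\sim\frac{\bar KA-1}{\log A}\cdot\frac Tm. \tag{4.1}$$
*If $\bar K>1$, the first factor has a unique minimizer $A^*$, the root in $(1,e)$ of*
$$A^*(1-\log A^*)=1/\bar K. \tag{4.2}$$
*Under (H) with $z=0$, $A^*=1.9665\ldots$. This corresponds to the CV threshold $0.983\ldots$ and to the effective sample size $(0.5085\ldots)m$. Under (H) with any $z$, the optimal CV threshold lies between $0.983$ and $\sqrt{e-1}<1.311$.*

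*Proof.* Take $\lambda=0$ and $N=T/\log A$ in Theorem 2. The derivative of $(\bar KA-1)/\log A$ has the sign of $1/\bar K-A(1-\log A)$. The function $A(1-\log A)$ is decreasing for $A\ge1$, and it equals 1 at $A=1$ and 0 at $A=e$. Hence $A^*$ is unique and increases with $\bar K$. ∎

Formula (4.1) has a simple reading. There are about $T/\log A$ cycles, and a cycle at time $tn$ adds $[AK(t)-1]/m$ to the relative variance. The factor $A$ comes from unequal weights. The factor $K(t)$ comes from the differences between the paths in their chances of ending in the target event.

By (4.2), the limiting ratio of the variance at $A$ to the variance at $A^*$ is
$$\frac{A/A^*-1+\log A^*}{\log A}. \tag{4.3}$$
This is convex in $\log A^*$, so its largest value over an interval of $A^*$ occurs at an endpoint. Under (H), the CV threshold 1 therefore loses less than 0.03% if $z=0$, and less than 6.2% for every $z$. The CV threshold 2 loses about 38% if $z=0$.

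If nothing is known about $\bar K$, the supremum of (4.3) is $\max(A-1,A/e)/\log A$. This is smallest at $A=e/(e-1)$. The minimax threshold for the effective sample size is thus $(1-e^{-1})m$, and it loses less than 27%.

## 5. Examples and discussion

We now identify ranges of $b$ in which the probabilities estimated above make up asymptotically all of the tail probability. We then compare the results with earlier work.

### 5.1. Regularly varying increments

**Example 1.** Let $\bar F=1-F$ be regularly varying with index $-\gamma$, where $\gamma>2$, and let $E|X|^{2+\epsilon}<\infty$ for some $0<\epsilon\le1$. Suppose that $b/\sqrt n\to\infty$ and $\limsup b^2/(n\log n)<\gamma-2$. Take $\theta=1/c=b/n$.

Then $\log\zeta=\theta^2/2+O(\theta^{2+\epsilon})$ and $\mu=\theta+O(\theta^{1+\epsilon})$. Hence $z=0$, and (2.3) and Lemma 3 give $p_1\sim(2\pi T)^{-1/2}e^{-T/2}$. Under these assumptions,
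$$P\{S_n\ge b\}\sim P\{B_1\ge b/\sqrt n\}+n\bar F(b)$$
by [18, Theorem 1.9], and the second term is negligible in this range. So $p_1\sim P\{S_n\ge b\}$, and Corollary 1 shows that $O(\log n)$ paths suffice under (R′).

### 5.2. Weibull increments and the single large jump

**Example 2.** Let $X$ be bounded below, with mean 0 and variance 1. Suppose that $\bar F(x)=e^{-\Psi(x)}$, where $\Psi(x)=a(x+x_0)^\gamma$ for large $x$, $a>0$ and $0<\gamma<1$. This includes the standardized Weibull distributions. Let
$$s_n=n^{1/(2-\gamma)},\qquad b=ys_n,\qquad c=n/b,$$
with $y>0$ fixed. As in the work of A. V. Nagaev [17], the cost of reaching $b$ with a jump of size $js_n$ is $I(j)s_n^\gamma$, where
$$I(j)=aj^\gamma+\tfrac12[(y-j)^+]^2,\qquad j\ge0 .$$
Put $j_0=[2a(1-\gamma)]^{1/(2-\gamma)}$ and $y_0=(2-\gamma)j_0/(2-2\gamma)$. If $y<y_0$, then $I$ has its unique minimum at 0. If $y>y_0$, its unique minimum is at the larger root $j_*>j_0$ of $j+a\gamma j^{\gamma-1}=y$.

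For $y<y_0$, choose $\theta$ with $n\mu=b$ and estimate $p_1$. For $y>y_0$, (2.2) and continuity provide $J\sim j_*s_n$ such that the tilt $\theta=\Psi'(J)$ satisfies $J+n\mu=b$. Put
$$\kappa=a\gamma(1-\gamma)j_*^{\gamma-2}<\gamma/2,\qquad\beta=\kappa/(1-\kappa).$$
Let $c'=(1-\epsilon)J$, where $\epsilon>0$ is fixed so that $\kappa(1-\epsilon)^{\gamma-2}<1/2$. As in the estimate $\hat p_3$ of [3, Section 4.2], we integrate out the large jump and consider
$$p_3=(n+1)E[\bar F(\max(b-S_n,c'));M_n\le c].$$
This is the probability that $S_{n+1}\ge b$ with one increment above $c'$ and the others at most $c$. It equals $(n+1)\zeta^ne^{-\theta n\mu}\bar F(J)\,E_Gh_n(Y_n)$, where
$$h_n(x)=e^{-\sqrt Tx}\,\bar F(\max(J-\sqrt n\,x,\,c'))/\bar F(J). \tag{5.1}$$
In both cases (2.1) holds, and $T$ is of exact order $s_n^\gamma=s_n^2/n$.

**Corollary 3.** *In Example 2, the following hold.*

(i) *If $y<y_0$, then $p_1\sim P\{S_n\ge b\}$, and (H) holds with $\bar K=\pi/2$.*

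(ii) *If $y>y_0$, then $p_3\sim P\{S_{n+1}\ge b\}$, and (5.1) satisfies (H′) with $h(x)=e^{\kappa x^2/2}$ and $\bar K=(\arcsin\beta)/\beta$.*

*Proof.* We first verify (H′). Since $n|\Psi''(J)|\to\kappa$, Taylor's formula gives $h_n\to h$ locally uniformly. Because $h_n$ decreases beyond $x=\epsilon J/\sqrt n=O(\sqrt T)$, it also gives
$$\log h_n(x)\le\min(\kappa'x^2/2,\ C_1\sqrt T|x|)\quad\text{for all }x, \tag{5.2}$$
for some $\kappa'<1/2$ and $C_1$. Choose $q>2$ with $q\kappa'<1$, and choose $D>3qC_1$.

As $X$ is bounded below, its variance under truncation at $c$ and any tilt of size $O(\theta)$, of either sign, tends to 1. Hence
$$\log E_Ge^{sY_n}=(1+o(1))s^2/2\quad\text{uniformly for }|s|\le D\sqrt T. \tag{5.3}$$
By Markov's inequality, $P_G\{|Y_n|>x\}$ is at most $2e^{-(1-o(1))x^2/2}$ for $x\le D\sqrt T$, and at most $2e^{-D\sqrt Tx/3}$ for larger $x$. Together with (5.2), this gives $E_Gh_n^q(Y_n)=O(1)$.

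Under the measure with density $h(B_1)/Eh(B_1)$, the variable $B_t$ is $N(0,t(1+\beta t))$. The function $\rho(t,\cdot)$ is the density of this law relative to $N(0,t)$. Thus $K(t)=(1-\beta^2t^2)^{-1/2}$, which integrates to $(\arcsin\beta)/\beta$.

It remains to prove the two asymptotic equivalences. Given a constant $D'$, choose $\delta>0$ so small that $D's_nx/n\le\Psi(x)/2$ for $c\le x\le\delta s_n$. Then, for $|\vartheta|\le D's_n/n$,
$$E(e^{\vartheta X};c<X\le\delta s_n)\le2e^{-\Psi(c)/2}=o(n^{-2}). \tag{5.4}$$
Take $D'$ large, and let $G'$ be the analogue of $G$ with truncation at $\delta s_n$. By (5.4), this change multiplies $\zeta^n$ and the expectation in (5.3) by $1+o(1)$, and $P_{G'}\{M_n>c\}=o(1/n)$.

It follows that raising the truncation level from $c$ to $\delta s_n$ multiplies $p_1$ and $p_3$ by $1+o(1)$. For $p_1$, this is because $g\le1$ and $\alpha$ has order $T^{-1/2}$. For $p_3$, it follows from the Cauchy–Schwarz inequality, since the argument above gives $E_{G'}h_n^2(Y_n)=O(1)$.

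By (2.2), (5.4) and Markov's inequality,
$$P\{S_i\ge xs_n,\ M_i\le\delta s_n\}\le\exp\{-(x^2/2+o(1))s_n^\gamma\},\qquad0\le x\le y,\quad i\le n+1 .$$
Split the tail event according to the number $k$ of increments above $\delta s_n$ and their sizes $j_1s_n,\dots,j_ks_n$, rounded to a fine grid. Since $\log n=o(s_n^\gamma)$, values of $k$ or $j_i$ beyond a large constant are negligible. Each of the finitely many remaining classes has probability at most
$$\exp\Big\{-\Big(a\sum_ij_i^\gamma+\tfrac12\Big[\Big(y-\sum_ij_i\Big)^+\Big]^2-\epsilon'\Big)s_n^\gamma\Big\},$$
where $\epsilon'>0$ can be made arbitrarily small by refining the grid.

If $k\ge2$, then $\sum j_i^\gamma\ge(\sum j_i)^\gamma+(2-2^\gamma)\delta^\gamma$, so the rate exceeds $\min I$ by a fixed amount. If $k\le1$, the rate is $I(0)$ or $I(j_1)$. On the other hand, $\log p_1\sim-I(0)s_n^\gamma$ in (i), and $\log p_3\sim-I(j_*)s_n^\gamma$ in (ii). Since the minimum of $I$ is unique, only $k=0$ contributes in (i), and only $k=1$ with a jump above $c'$ contributes in (ii). ∎

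For $m/s_n^\gamma\to\infty$, Corollaries 2 and 3 give the best fixed threshold for these estimates at every $y\ne y_0$. The best CV threshold is $0.983\ldots$ for all $y<y_0$. As $y\downarrow y_0$, $\beta\to\gamma/(2-\gamma)<1$, so the threshold drops discontinuously at $y_0$. For $\gamma=1/2$ it drops to about $0.45$. It then decreases to 0 as $y\to\infty$. The reason is that a large jump can compensate for the position of the rest of the walk, so that resampling loses little useful diversity.

### 5.3. Related work and scope

For random walk probabilities, [9] and [4] prove central limit theorems as $m\to\infty$ with $n$ fixed, and [3, 4] give upper bounds on the variance as $n\to\infty$. Cérou, Del Moral and Guyader [2] obtain nonasymptotic variance bounds from an expansion over coalescence times. The closest earlier limit theorem is that of [1], in which $m$ is proportional to $n$, resampling occurs at every stage, and the model forgets its initial state exponentially fast. A random walk does not forget. This produces the Fleming–Viot factor in Theorem 1, and with it the atom at 0. In particular, if the paths are divided into independent groups as in [3, Section 5.2], and the group size is of order $N$, then each group returns a negligible estimate of $p_1$ with probability bounded away from 0.

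The convergence of Wright–Fisher models to the Fleming–Viot process is classical [11, 12], and Lemma 4 follows that method. Measure-valued limits of particle filters appear in Crisan and Lyons [6]. Koskela, Jenkins, Johansen and Spanò [15] obtain Kingman's coalescent as the limiting genealogy of sequential Monte Carlo. The additional steps here are the treatment of random cycle lengths and the passage from the measure-valued limit to the rare-event estimate itself.

Del Moral, Doucet and Jasra [8] analyze threshold rules over a fixed horizon by coupling the resampling times with deterministic ones. In our setting the number of cycles can grow as fast as $m$, and we use their renewal structure instead. Syed, Bouchard-Côté, Chern and Doucet [19] compute the variance for general resampling schedules under idealized independence assumptions. Their large-$m$ formula corresponds to $\bar K=1$ in (4.1), for which more frequent resampling is always better, and they note that their model omits the variance added by resampling. An interior optimum appears exactly when $\bar K>1$.

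The truncation results of [3] for $P\{S_n\ge b\}$ use the tilt $\Psi(b)/b$ in a range where $n\theta^2$ stays bounded. Our theorems concern $n\theta^2\to\infty$, and they do not cover that choice of parameters. The optimality statements compare fixed thresholds under multinomial resampling. We make no claim for time-varying thresholds, or for the lower-variance resampling schemes studied by Chopin, Singh, Soto and Vihola [5]. Finally, when one can sample from $G$ and compute $\zeta$, direct importance sampling needs only $O(\sqrt T)$ paths for $p_1$, by Lemma 3. Rule (R′) uses only draws from $F$ once the tilt has been chosen, and our results describe the exact cost of obtaining the tilt by resampling under that rule.
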